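# Critical Momentum and Minibatch Effects in Extrapolated Stochastic Model-based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex problems, stochastic proximal steps have two advantages over subgradient steps: the iterates stay bounded however fast the loss grows, and data can be reused without a smoothness assumption. We ask whether these advantages survive Polyak extrapolation, and whether minibatching restores them when they do not.

First, we show that the critical momentum for boundedness under i.i.d. sampling is exactly $1/2$, for every batch size. Below $1/2$, the extrapolated model-based method of Deng and Gao converges almost surely with no growth condition. Above $1/2$, it can diverge exponentially even with exact proximal steps and vanishing stepsizes. This corrects a robustness theorem that was stated for all momentum values.

Second, on Lipschitz losses and for every momentum below one, we show that $K$ extrapolated proximal steps with stepsize $\eta$ and batch size $m$ stay within $O(\eta\sqrt{1+K/m})$ of the deterministic proximal point sequence.

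Third, we show that this error can be converted entirely into overfitting. For every momentum above $1/3$, the worst-case multi-pass excess risk is $\Theta(\min\{1,\,1/(\eta K)+\eta\sqrt{K/m}\})$ for $m\le\sqrt n$ and between $4\ln n$ and $n$ passes over $n$ samples.

## 1 Introduction

We consider the stochastic convex problem
$$\min_{x\in\mathcal X}\ f(x)=\mathbb E_\xi[f(x,\xi)],$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Model-based methods replace the subgradient step by a proximal step on a model of the sampled loss. Asi and Duchi [4] proved that accurate models keep the iterates bounded under an assumption on the noise at a minimizer alone. The stochastic proximal point method is also nonexpansive, so the stability argument of [11] applies to it without smoothness.

Deng and Gao [9] added minibatching and extrapolation to this family. We follow them in calling the resulting method SEMOD, and its proximal point instance SEPP. Their convergence rates hold for every momentum $\beta\in[0,1)$, but they use Lipschitz models and fresh samples, and so test neither advantage. This raises our question: *how much momentum can a stochastic proximal step tolerate before it loses its advantages, and can a larger batch compensate?*

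**Contributions.** First, we determine the critical momentum for robustness. SEMOD is robust for $\beta<1/2$ (Theorem 3.1). For every $\beta>1/2$ and every batch size, SEPP diverges on a noiseless quartic regression problem (Theorem 3.2). The robustness theorem in [9, Appendix C.2] is therefore false for $\beta>1/2$.

Second, we prove that on Lipschitz losses SEPP tracks the momentum-free deterministic method for every $\beta<1$ (Theorem 4.1). The accumulating part of the squared error decreases linearly in the batch size.

Third, we match this bound by a lower bound on the population risk (Theorem 5.1). For $\beta>1/3$, this gives the exact dependence of the multi-pass risk on the stepsize, the iteration count and the batch size. Table 1 summarizes the results.

*Table 1: Worst-case behavior of SEPP. The last row is for the range of Theorem 5.1.*

| Property | $\beta\le1/3$ | $1/3<\beta<1/2$ | $1/2<\beta<1$ |
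|---|---|---|---|
| Bounded iterates with no growth condition | yes | yes | no, for any $m$ |
| Multi-pass excess risk at the best stepsize | $\Theta(n^{-1/2})$ | $\Theta((mK)^{-1/4})$ | $\Theta((mK)^{-1/4})$ |

**Other related work.** Alvarez and Attouch [1] proved convergence of the inertial proximal method for monotone operators when $\beta<1/3$. The easy part (a) of Theorem 5.1 rests on their energy inequality, which at $\beta=1/3$ is the G-stability of the BDF2 scheme [8]. Stochastic proximal point with momentum was studied for linear systems in [15] and under strong convexity in [12]. Stability thresholds for explicit momentum methods on quadratic models appear in [3, 21]. Their small-batch condition, that stepsize times curvature be at most $2(1-\beta)$, is consistent with our value $1/2$.

First-order error bounds for non-smooth subgradient flows are classical without momentum [16]. Our tracking proof reads momentum as an average of affine minorants, as do bundle methods and [19].

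Subgradient methods have stability and excess risk of order $\eta\sqrt K$, even with full batches [6, 2]. The tight multi-pass rate for SGD is due to Vansover-Hager, Koren and Livni [20]. Instability of explicit momentum methods was shown in [5, 17], while [13] proves their stability on smooth convex losses for suitable stepsizes. Our lower bound borrows Feldman's packing [10] and the idea of storing the training set in the iterate [14, 20]. The mechanisms that drive the iterate in [14, 20] rely on explicit steps, so we need a different one.

## 2 Background

Each $f(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex, and $f(x,B)$ denotes the average over a batch $B$ of $m$ i.i.d. samples. Starting from $x^{-1}=x^0\in\mathcal X$, SEMOD computes
$$y^k=x^{k-1}+\beta(x^{k-1}-x^{k-2}),\qquad 
x^k=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x^{k-1}}(x,B_k)+\frac{\|x-y^k\|^2}{2\eta_k}\Big\}.$$
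The stepsize $\eta_k$ is the reciprocal of the parameter $\gamma_k$ in [9]. SEPP uses the model $f_x(\cdot,\xi)=f(\cdot,\xi)$. We write $\mathbb E_k$ for expectation over $B_k$ given the past, and set
$$\theta=1-\beta,\quad v^k=x^k-x^{k-1},\quad g^k=y^k-x^k,\quad z^k=x^k+\tfrac\beta\theta v^k.$$
Then
$$v^k=\beta v^{k-1}-g^k,\qquad \theta z^k=\theta z^{k-1}-g^k,\qquad \theta z^{k-1}=y^k-\beta x^{k-1}.\tag{1}$$

Each result states which of the following assumptions it needs.

- **A1:** The model $f_x(\cdot,\xi)$ is convex, and $0\le f(y,\xi)-f_x(y,\xi)\le\frac\tau2\|x-y\|^2$ for $x,y\in\mathcal X$.
- **A2:** There are a minimizer $x^*$ and vectors $s(\xi)\in\partial f(x^*,\xi)+N_{\mathcal X}(x^*)$ with $\mathbb E s(\xi)=0$ and $\mathbb E\|s(\xi)\|^2\le\sigma^2$.
- **A3:** Each $f(\cdot,\xi)$ is $L$-Lipschitz.

Assumption A1 is assumption A6 of [9], and SEPP satisfies it with $\tau=0$. We use the following known facts [7, 9, 11].

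**Lemma 2.1.** *Assume A3. Fix $y$, and let $x_B$ minimize $f(x,B)+\|x-y\|^2/(2\eta)$ over $\mathcal X$.*

1. *Replacing one sample of $B$ moves $x_B$ by at most $2\eta L/m$.*
2. *$|\mathbb E[f(x_B,B)-f(x_B)]|\le2\eta L^2/m$.*
3. *Suppose that replacing any one sample of an i.i.d. training set $S$ moves the output $\bar x$ of an algorithm by at most $\epsilon$ in expectation. Then $\mathbb E[f(\bar x)-f(\bar x,S)]\le L\epsilon$.*

## 3 Robustness of SEMOD

We begin with the positive result, which needs no Lipschitz or growth condition.

**Theorem 3.1.** *Assume A1 and A2. Let $\beta<1/2$, and let $\eta_k$ be nonincreasing with $\eta_1\tau\le(1-2\beta)\theta^2/2$. Then*
$$\mathbb E\|x^K-x^*\|^2\le2\|x^0-x^*\|^2+\frac{6\sigma^2}{(1-2\beta)m}\sum_{k=1}^K\eta_k^2.$$
*If $\sum\eta_k^2<\infty$, the iterates are almost surely bounded. If also $\sum\eta_k=\infty$, they converge almost surely to a minimizer. When $\sigma=\tau=0$, the bound without its last term also holds at $\beta=1/2$.*

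The range of $\beta$ cannot be enlarged, whatever the batch size.

**Theorem 3.2.** *Let $\beta\in(1/2,1)$, $m\ge1$ and $\mathcal X=\mathbb R^{m+2}$. Let $f(x,a)=\langle a,x\rangle^4$, where $a$ is uniform on the unit sphere with probability $p$ and is zero otherwise. For sufficiently small $p=p(\beta,m)>0$ the following holds. Suppose that $\eta_k\ge\eta_0k^{-b}$ for some $\eta_0>0$ and $b\ge0$. Then, with probability tending to one as $\|x^0\|\to\infty$, the quantity $\|x^k\|+\|x^{k-1}\|$ for SEPP grows exponentially in $k$.*

**Remark 1.** Momentum turns an isolated correction $g$ into a total displacement $g/\theta$. A projection thus becomes a reflection at $\beta=1/2$, and an expansion beyond it. Theorem 3.1 shows that no interaction between i.i.d. convex losses lowers this threshold.

**Remark 2.** On this example, the theorem in [9, Appendix C.2] would give $\mathbb E\|x^k\|^2\le\|x^0\|^2$ for all $k$. A Lipschitz assumption does not repair that statement: over a finite horizon the iterates lie in a ball, which we may take as $\mathcal X$. The proof there holds both $\hat x$ and $\beta x^k+\theta\hat x$ fixed as $k$ varies. The convergence rates of [9] do not depend on that theorem.

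**Remark 3.** Random sampling is essential above $1/3$. Project cyclically onto the lines at angles $kt$ in $\mathbb R^2$, where $\pi/t$ is a large integer. The signed radius satisfies $r_k=(1+\beta)\cos t\,r_{k-1}-\beta\cos2t\,r_{k-2}$. At $1$, the characteristic polynomial equals
$$1-(1+\beta)\cos t+\beta\cos2t=(1-\cos t)(1-\beta-2\beta\cos t).\tag{2}$$
For $\beta>1/3$ and small $t$ this is negative, so some root exceeds one.

## 4 SEPP with minibatches

On Lipschitz losses, minibatching does control the effect of momentum.

**Theorem 4.1.** *Assume A3, and run SEPP with any $\beta\in[0,1)$ and constant stepsize $\eta$. Let $u^0=x^0$, and let $u^k$ minimize $f(u)+\frac\theta{2\eta}\|u-u^{k-1}\|^2$ over $\mathcal X$. Then for all $k$,*
$$\mathbb E\|x^k-u^k\|^2\le28\,\theta^{-5}\eta^2L^2\Big(1+\frac km\Big).$$

**Remark 4.** For a deterministic loss we may let $m\to\infty$. The inertial proximal point method therefore stays within $O(\eta L)$ of the ordinary one for all time, on any convex Lipschitz function. In contrast, two full-batch subgradient trajectories can separate by $\Omega(\eta L\sqrt k)$ [6].

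## 5 SEPP with data reuse

Let $S$ consist of $n$ i.i.d. samples. We run SEPP with constant stepsize $\eta$, draw its batches uniformly with replacement from $S$, and output $\bar x=\frac1K\sum_{k=1}^Kx^k$. Let $\mathcal R_\beta(\eta)$ be the supremum of $\mathbb Ef(\bar x)-\min_{\mathcal X}f$ over all problems, in any dimension, that satisfy A3 and have $\mathcal X$ inside the ball of radius $D$ about $x^0$.

**Theorem 5.1.** *Suppose that $n\ge2$, $m\le\sqrt n$ and $4n\ln n\le mK\le n^2$.*

*(a) If $\beta\le1/3$, then $\mathcal R_\beta(\eta)=O\big(D^2/(\eta K)+\eta L^2K/n\big)$.*

*(b) If $1/3<\beta<1$ and $n\ge n_0(\beta)$, then for every $\eta>0$,*
$$\mathcal R_\beta(\eta)=\Theta\Big(\min\Big\{LD,\ \frac{D^2}{\eta K}+\eta L^2\sqrt{\frac Km}\Big\}\Big).$$
*The constants depend only on $\beta$, and the lower bound holds in dimension $O(n^3\log n)$.*

**Remark 5.** Tuning $\eta$ gives the minimax rate $LD/\sqrt n$ in (a), but only $LD(mK)^{-1/4}$ in (b). The latter depends on $m$ and $K$ through their product, so the speedup over the batch size is exactly linear. However, the optimal statistical rate returns only after order $n$ passes.

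**Remark 6.** The stepsize prescribed in [9] for convex problems is $\eta\asymp(D/L)\sqrt{m/K}$. With this stepsize and $O(\log n)$ passes, the risk is $O(LD\sqrt{\log n/n})$ in case (a) and $\Omega(LD)$ in case (b).

The lower bound uses the sampling noise as a source of energy. A bank of quadratics filters out a frequency $t$ at which (2) is negative. This oscillation amplifies a tiny signal that identifies $S$, and the amplified signal pushes the iterate along a direction that only unseen samples penalize.

## 6 Discussion

Minibatching cannot prevent the loss of robustness above $\beta=1/2$. It does reduce the overfitting above $\beta=1/3$, by exactly a factor $\sqrt m$. We have not settled the endpoint $\beta=1/2$ when $\sigma>0$, or the critical momentum under random reshuffling. We also do not know the sharp dependence on $\beta$ of the constants in Theorems 4.1 and 5.1.

# Appendix

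Notation introduced within a proof is local to that proof.

## A Proof of results in Section 3

### A.1 Proof of Theorem 3.1

Translate so that $x^*=0$, and let $\kappa=1-2\beta$. Let $s_B$ be the batch average of $s(\xi)$, and define
$$h(u,B)=f(u,B)-f(0,B)-\langle s_B,u\rangle,\qquad 
e_k(w)=\mathbb E_B\min_{u\in\mathcal X}\big\{\eta_kh(u,B)+\tfrac12\|u-w\|^2\big\}.$$
By A2, $h\ge0$ on $\mathcal X$. Each $e_k$ is convex, and $0\le e_{k+1}(w)\le e_k(w)\le\frac12\|w\|^2$. Set $e_0=e_1$.

Fix $k$ and write $\eta,g,y,s$ for $\eta_k,g^k,y^k,s_{B_k}$. Let $H=\eta h(x^k,B_k)$ and $\delta=\frac{\eta\tau}2\|v^k\|^2$. Optimality of $x^k$ and A1 give
$$\eta h(u,B_k)\ge H-\delta+\langle g-\eta s,u-x^k\rangle\qquad(u\in\mathcal X).\tag{3}$$
Taking $u=0$ and using $x^k=y-g$, we obtain
$$\langle g-\eta s,y\rangle\ge\|g\|^2-\eta\langle s,g\rangle+H-\delta.\tag{4}$$
Since $\eta\tau\le1/2$, this implies $\|g\|=O(\|y\|+\|v^{k-1}\|+\eta\|s\|)$. All iterates are therefore square integrable.

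Next add $\frac12\|u-x^{k-1}\|^2$ to (3). Minimize the left side over $\mathcal X$ and the right side over $\mathbb R^d$. The minimum on the right is
$$H+\tfrac12\|g\|^2+\langle g-\eta s,x^{k-1}-y\rangle-\tfrac12\eta^2\|s\|^2-\delta.$$
Let $\Delta_k=\mathbb E_k[H+\frac12\|g\|^2]$, and note that $\Delta_k\ge e_k(y)$. As $\mathbb E_ks=0$, we get
$$\mathbb E_k\langle g,y-x^{k-1}\rangle\ge e_k(y)-e_k(x^{k-1})-\mathbb E_k\big[\tfrac12\eta^2\|s\|^2+\delta\big].\tag{5}$$
Because $(1+\beta)x^{k-1}=y+\beta x^{k-2}$, convexity gives
$$e_k(y)-e_k(x^{k-1})\ge\beta\big[e_k(x^{k-1})-e_{k-1}(x^{k-2})\big].\tag{6}$$

By (1),
$$\theta^2\|z^k\|^2=\theta^2\|z^{k-1}\|^2-2\theta\langle g,y\rangle-2\beta\langle g,y-x^{k-1}\rangle+\|g\|^2.$$
Let $\Psi_k=\theta^2\|z^k\|^2+2\beta^2e_k(x^{k-1})$. Substituting (4)–(6) yields
$$\mathbb E_k\Psi_k\le\Psi_{k-1}+\mathbb E_k\big[-\kappa\|g\|^2-2\theta H+2\theta\eta\langle s,g\rangle+\beta\eta^2\|s\|^2+2\delta\big].\tag{7}$$

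Define the potential $\Phi_k=\Psi_k+\frac{\kappa\beta\theta}2\|v^k\|^2$. The stepsize condition and the inequality $\|v^k\|^2\le\beta\|v^{k-1}\|^2+\|g\|^2/\theta$ give
$$2\delta+\tfrac{\kappa\beta\theta}2\|v^k\|^2\le\tfrac{\kappa\theta}2\|v^k\|^2\le\tfrac{\kappa\beta\theta}2\|v^{k-1}\|^2+\tfrac\kappa2\|g\|^2.$$
We also have $2\theta\eta\langle s,g\rangle\le\frac\kappa4\|g\|^2+\frac{4\theta^2}\kappa\eta^2\|s\|^2$ and $\beta\le2\theta^2/\kappa$. Hence
$$\mathbb E_k\Phi_k\le\Phi_{k-1}-\frac\kappa2\Delta_k+\frac{6\theta^2\eta_k^2\sigma^2}{\kappa m}.\tag{8}$$
Now $\Phi_0\le(\theta^2+\beta^2)\|x^0\|^2\le2\theta^2\|x^0\|^2$. Moreover, $x^k=\beta x^{k-1}+\theta z^k$ is a convex combination of $z^0,\dots,z^k$. Summing (8) proves the stated bound. If $\sigma=\tau=\kappa=0$, then (7) directly gives $\mathbb E_k\Psi_k\le\Psi_{k-1}$, which covers the endpoint.

Suppose that $\sum\eta_k^2<\infty$. By (8) and supermartingale convergence [18], $\Phi_k$ converges almost surely, so the iterates are bounded. Also $\sum\mathbb E\Delta_k<\infty$. Almost surely, then, $g^k\to0$, $v^k\to0$, and
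$$e_k(x^{k-1})\le2e_k(y^k)+\|y^k-x^{k-1}\|^2\to0.$$
It follows that $\|x^k-x^*\|$ converges.

Any other minimizer $x'$ satisfies $\mathbb Eh(x',B)=0$, so $h(x',B)=0$ almost surely, and the same argument applies with $x'$ as the origin. By considering a countable dense set of minimizers, we see that almost surely $\|x^k-x'\|$ converges for all minimizers $x'$ simultaneously.

Finally, $e_k/\eta_k\ge e_1/\eta_1$, so $\sum\eta_ke_1(y^k)<\infty$. If $\sum\eta_k=\infty$, some cluster point $\tilde x$ of the iterates has $e_1(\tilde x)=0$. Then $h(\tilde x,B)=0$ for almost every $B$, so $\tilde x$ is a minimizer. Therefore $x^k\to\tilde x$. ∎

### A.2 Proof of Theorem 3.2

Call a step a *hit* if its batch contains a nonzero sample. This has probability $q\le mp$. At any other step, $z$ is unchanged and $v$ is multiplied by $\beta$.

Consider a hit that takes the state $(z,v)$ to $(z^+,v^+)$. Put $\varrho=\|v\|/\|z\|$ and $R=\|z^+\|/\|z\|$. We have $y=z-\beta^2v/\theta$. The vector $g$ lies in the span of the batch, and $\|g\|\le\|y\|$ because the proximal map fixes $0$.

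Let $\chi$ be the distance from $z/\|z\|$ to this span. By (1),
$$R\ge\chi,\qquad \varrho^+\le\frac{1+\varrho}{\theta\chi}.\tag{9}$$
Given $j\le m$ nonzero samples, $\chi^2$ has law $\mathrm{Beta}(\frac{m+2-j}2,\frac j2)$. Hence $\mathbb E[\chi^{-1}\mid j]\le M$ for a constant $M=M(m)\ge1$.

If there is exactly one nonzero sample $a$, then $g=(\langle a,y\rangle-r)a$, where $r+4\eta r^3/m=\langle a,y\rangle$. In particular, $|r|\le(m\|y\|/\eta)^{1/3}$. As $\varrho\to0$ and $\eta\|z\|^2\to\infty$, the ratio $R$ therefore approaches
$$R_0=\Big(1+\big(\beta^2/\theta^2-1\big)\langle a,z/\|z\|\rangle^2\Big)^{1/2}$$
uniformly in $a$. Since $\beta>\theta$, we have $\mathbb ER_0^{-1/2}=1-4c$ for some $c>0$.

A hit contains two or more nonzero samples with probability at most $mp$. So there are constants $\varrho_0\in(0,1]$ and $A$ such that, for all small $p$, we have $\mathbb ER^{-1/2}\le1-2c$ whenever $\varrho\le\varrho_0$ and $\eta\|z\|^2\ge A$. In every case $\mathbb ER^{-1/2}\le M$. With $\lambda=M/((1-2c)\sqrt{\varrho_0})$, we obtain
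$$\mathbb ER^{-1/2}\le(1-2c)(1+\lambda\sqrt\varrho)\qquad\text{whenever }\eta\|z\|^2\ge A.$$

Let $t_j$ be the time of the $j$th hit. Let $W_j=\|z\|^{-1/2}(1+\lambda\sqrt\varrho)$, evaluated just before that hit. The number $G$ of idle steps after a hit is independent and geometric, with $\mathbb E\beta^{G/2}\le q/(1-\sqrt\beta)$. Condition on $t_j$ and on the earlier batches. If $\eta_{t_j}\|z\|^2\ge A$, then (9) gives, for small $p$,
$$\mathbb EW_{j+1}\le(1-2c)W_j+\|z\|^{-1/2}\,\frac{\lambda qM(1+\sqrt\varrho)}{\sqrt\theta(1-\sqrt\beta)}\le(1-c)W_j.$$

Let $J$ be the first $j$ with $\eta_{t_j}\|z^{t_j-1}\|^2<A$. Stopped at $J$, the sequence $(1-c)^{1-j}W_j$ is a nonnegative supermartingale with initial value $\|x^0\|^{-1/2}$. Fix $\epsilon\in(0,1)$. By the maximal inequality, with probability at least $1-\epsilon$,
$$\|z^{t_j-1}\|\ge\epsilon^2\|x^0\|(1-c)^{-2(j-1)}\qquad\text{for all }j\le J.$$
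By Markov's inequality, with probability at least $1-\epsilon$ we also have $t_j\le2j^3/(q\epsilon)$ for all $j$.

On these two events, the bound $\eta_k\ge\eta_0k^{-b}$ forces $J=\infty$ once $\|x^0\|$ is large. The claim follows because $t_j/j\to1/q$ almost surely and $\theta z^k=x^k-\beta x^{k-1}$. ∎

## B Proof of results in Section 4

### B.1 Proof of Theorem 4.1

Let $\alpha=\eta/\theta$, $e=2\eta L^2/m$ and $G^k=g^k/\eta$. Write $\bar G^k=\mathbb E_kG^k$ and $\bar x^k=\mathbb E_kx^k$.

**A minorant from each batch.** For $u\in\mathcal X$ we have $f(u,B_k)\ge f(x^k,B_k)+\langle G^k,u-x^k\rangle$. Take expectations, apply Lemma 2.1(2), and use $x^k-\bar x^k=-\eta(G^k-\bar G^k)$. This gives
$$f(u)\ge t_k(u)+\eta\,\mathbb E_k\|G^k-\bar G^k\|^2,\qquad t_k(u):=\mathbb E_kf(x^k)-e+\langle\bar G^k,u-\bar x^k\rangle.$$
Thus $t_k\le f$ on $\mathcal X$, and $\mathbb E_k[f(x^k)-t_k(x^k)]=e$. Taking $u=\bar x^k$ and using Jensen's inequality gives
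$$\mathbb E_k\|G^k-\bar G^k\|^2\le2L^2/m.$$

**The averaged minorant.** Let $M_0$ be an affine minorant of $f$ that is tight at $x^0$ and has slope of norm at most $L$. Define $M_k=\beta M_{k-1}+\theta t_k$. Denote its slope by $q_k$ and its gap by $\varepsilon_k=f(x^k)-M_k(x^k)\ge0$.

By (1), the vector $w^k=v^k+\alpha q_k$ satisfies $w^k=\beta w^{k-1}-\eta(G^k-\bar G^k)$. Fix a horizon $K$ and put $Q=\alpha^2L^2(1+2\theta^2K/m)$. Then
$$\sum_{k=1}^K\mathbb E\|w^k\|^2\le\frac{\alpha^2L^2+2\eta^2L^2K/m}{1-\beta^2}\le\frac Q\theta.\tag{10}$$

The definition of $M_k$ gives
$$\varepsilon_k=\beta\big[\varepsilon_{k-1}+f(x^k)-f(x^{k-1})-\langle q_{k-1},v^k\rangle\big]+\theta\big[f(x^k)-t_k(x^k)\big].$$
We use $f(x^{k-1})\ge t_k(x^k)-\langle\bar G^k,v^k\rangle$ and $q_k-q_{k-1}=\theta(\bar G^k-q_{k-1})$ to obtain
$$\begin{aligned}\mathbb E\varepsilon_k&\le\beta\,\mathbb E\varepsilon_{k-1}+e+\tfrac\beta\theta\,\mathbb E\langle q_k-q_{k-1},w^k-\alpha q_k\rangle\\
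&\le\beta\,\mathbb E\varepsilon_{k-1}+e+\tfrac\beta{2\theta}\,\mathbb E\big[\alpha\|q_{k-1}\|^2-\alpha\|q_k\|^2+\alpha^{-1}\|w^k\|^2\big].\end{aligned}$$
The slopes telescope and $\varepsilon_0=0$. By (10),
$$2\alpha\sum_{k=1}^K\mathbb E\varepsilon_k\le\frac{2\alpha Ke}\theta+\frac{\alpha^2L^2+Q/\theta}{\theta^2}\le\frac{4Q}{\theta^3}.\tag{11}$$

**Comparison.** Let $q_k^*=(u^{k-1}-u^k)/\alpha$ and $b^k=\alpha(q_k-q_k^*)$. Add the inequalities $f(u^k)\ge M_k(u^k)$ and $f(x^k)\ge f(u^k)+\langle q_k^*,x^k-u^k\rangle$. The result is $\langle b^k,x^k-u^k\rangle\ge-\alpha\varepsilon_k$.

The vector $d^k=x^k-u^k+\frac\beta\theta w^k$ satisfies $d^k+b^k=d^{k-1}-\alpha(G^k-\bar G^k)$. Expanding $\|d^k+b^k\|^2$ and completing the square in $b^k$ gives
$$\|d^k\|^2\le\|d^{k-1}-\alpha(G^k-\bar G^k)\|^2+2\alpha\varepsilon_k+\theta^{-2}\|w^k\|^2.$$
Take expectations and sum, using $\|d^0\|\le\alpha L/\theta$, (10) and (11). We get $\mathbb E\|d^K\|^2\le Q/\theta^2+5Q/\theta^3\le6Q/\theta^3$. Therefore
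$$\mathbb E\|x^K-u^K\|^2\le2\,\mathbb E\|d^K\|^2+2\theta^{-2}\,\mathbb E\|w^K\|^2\le14Q/\theta^3,$$
which implies the claim. ∎

## C Proof of results in Section 5

### C.1 Upper bounds in Theorem 5.1

Let $x^*$ minimize $f$ on $\mathcal X$. Strong convexity of the subproblem, tested at $\beta x^{k-1}+\theta x^*$, gives
$$f(x^k,B_k)\le\beta f(x^{k-1},B_k)+\theta f(x^*,B_k)+\tfrac{\theta^2}{2\eta}\big(\|x^*-z^{k-1}\|^2-\|x^*-z^k\|^2\big).$$
As in [9], we apply Lemma 2.1(2), here to the empirical distribution, and sum:
$$\mathbb E[f(\bar x,S)-f(x^*,S)]\le\frac{\theta D^2}{2\eta K}+\frac{\beta LD}{\theta K}+\frac{2\eta L^2}{\theta m}.\tag{12}$$
The hypotheses imply $1/K\le1/m\le K/n\le\sqrt{K/m}$. Also $LD/K\le D^2/(\eta K)+\eta L^2/K$. By Lemma 2.1(3), it remains to bound the difference $a^k$ between two runs that use the same indices on training sets differing in one sample.

For (a), define $N(a,b)^2=(1-2\beta)\|a\|^2+\beta\|2a-b\|^2$ and $\Delta^k=a^k-a^{k-1}$. Direct expansion gives the identity underlying [1]:
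$$N(a^k,a^{k-1})^2-N(a^{k-1},a^{k-2})^2=2\langle\Delta^k-\beta\Delta^{k-1},a^k\rangle-(1-3\beta)\|\Delta^k\|^2-\beta\|\Delta^k-\Delta^{k-1}\|^2.$$
If the two batches coincide, the inner product is nonpositive by monotonicity of the subdifferential, so $N$ does not increase. By Lemma 2.1(1), each draw of the replaced sample adds at most $2\sqrt{1+2\beta}\,\eta L/m$ to $N$. There are $mK/n$ such draws on average. Hence $\mathbb E\|a^k\|\le5\eta LK/n$, which proves (a).

For (b), apply Theorem 4.1 to both empirical distributions. By nonexpansiveness and Lemma 2.1(1), the two deterministic sequences differ by at most $2\eta LK/(\theta n)$. Hence $\mathbb E\|a^k\|=O(\eta L\sqrt{K/m})$. Together with (12) and the trivial bound $2LD$, this proves the upper bound. ∎

### C.2 Lower bound in Theorem 5.1

First take $f(x)=-L'x$ on $[-D,D]$, with $x^0=0$ and $L'=\min\{L,\theta D/(2\eta K)\}$. The iterates never exceed $D/2$, so the excess risk is at least $L'D/2$. It therefore suffices to prove
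$$\mathcal R_\beta(\eta)=\Omega\big(L\min\{D,\eta L\sqrt{K/m}\}\big).\tag{13}$$
We choose a large integer $W$, then a small $\varepsilon>0$, then a large $n_0$. All three depend only on $\beta$.

All time sequences vanish for $k\le0$. Let $(Px)^k=x^k-(1+\beta)x^{k-1}+\beta x^{k-2}$. Unconstrained SEPP with unit stepsize is characterized by $-(Px)^k\in\partial f(x^k,B_k)$.

We identify power series with their coefficient sequences. Then $P$ is convolution with $p(z)=(1-z)(1-\beta z)$, and the coefficients of $1/p$ lie in $[1,1/\theta]$. On the closed unit disk, $\operatorname{Re}(1-z)\ge0$ and $\operatorname{Re}(1-\beta z)>0$, so $p$ takes no negative real value there. Hence $R_h=1/(h+p)$ belongs to $\ell_1$ for every $h>0$.

**Lemma C.1.** *The linear span of $\{R_h:h>0\}$ is dense in $\ell_1$.*

*Proof.* The closed span $\mathcal M$ is an algebra, by the identity $R_hR_{h'}=(R_h-R_{h'})/(h'-h)$ and continuity in $h$. It contains $1=\lim_{h\to\infty}hR_h$ and $p=\lim_{h\to\infty}h(1-hR_h)$.

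Put $z_0=(1+\beta)/(2\beta)>1$. Then $\beta(z_0-z)^2=p(z)+\theta^2/(4\beta)$ lies in $\mathcal M$, and
$$\frac1{\sqrt\beta\,(z_0-z)}=\frac2\pi\int_0^\infty R_{s^2+\theta^2/(4\beta)}\,ds.$$
The integral converges in $\ell_1$ because $\|R_h\|_1=O(1/h)$ as $h\to\infty$. Multiplying these two elements shows that $z_0-z\in\mathcal M$. So $\mathcal M$ contains every polynomial. ∎

**Step 1: the sampling noise.** Let $\xi$ be uniform on $[N]$, where $N=10n^2$, and let $k_0=\lceil K/2\rceil$. Consider the event that:

1. the $n$ training samples are distinct;
2. each of them is drawn within the first $k_0$ batches;
3. any $W+2$ consecutive batches contain at most $78m$ pairs of equal draws.

The first condition fails with probability at most $1/20$. The second fails with probability at most $ne^{-mK/(2n)}\le1/n$.

For the third, let $M=(W+2)m$ and $j=\lceil12\sqrt m\rceil$. Given distinct samples and large $n$, the probability that at least $j$ of $M$ draws repeat an earlier one is at most
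$$\binom Mj\Big(\frac Mn\Big)^j\le\big((W+2)^2n^{-1/4}\big)^{12}.$$
Fewer than $j$ repeats create at most $j(j-1)/2\le78m$ pairs. A union bound over $K\le n^2$ windows shows that the whole event has probability at least $1/2$ for large $n$. We work on this event and regard $S$ as a subset of $[N]$.

Put $b^k=m^{-1/2}\sum_{\xi\in B_k}\mathbf e_\xi\in\mathbb R^N$, where the $\mathbf e_\xi$ are the coordinate vectors. Over any window of $W+2$ steps,
$$\sum_{k,l}\big|\langle b^k,b^l\rangle-\mathbf 1_{k=l}\big|\le156.$$
In particular, $\|b^k\|\le13$.

**Step 2: the filter.** Since $\beta>1/3$, we can fix $t\in(0,\pi)$ at which (2) equals $-\rho$ for some $\rho\in(0,1)$. Let $a_i=\sqrt{2/W}\cos(it)$ for $0\le i<W$, and let $\bar u^k=\sum_ia_ib^{k-i}$.

By Step 1, $\|\bar u^k\|^2\le1+O(1/W)$ for all $k$. For $k\ge W+2$ and $j\in\{0,1,2\}$,
$$\langle\bar u^k,\bar u^{k-j}\rangle=\sum_ia_ia_{i+j}+O(1/W)=\cos(jt)+O(1/W).$$
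We can thus fix $W$ so that every sequence with $\|u^k-\bar u^k\|\le14/W$ for all $k$ satisfies
$$\|u^k\|\le2\ \text{ for all }k,\qquad \langle u^k,(Pu)^k\rangle\le-\rho/2\ \text{ for }k\ge W+2.\tag{14}$$
By Lemma C.1, choose $h_j>0$ and $\gamma_j\in\mathbb R$, for $j\le J$, with $\|a-\sum_j\gamma_jR_{h_j}\|_1\le1/W$.

**Step 3: the loss.** Set
$$\mu=K^{-1/2},\qquad\delta=\frac\theta{mK},\qquad\lambda=\frac{\theta\delta}{4nK},\qquad c_*=\frac{\rho\varepsilon^2}{320}.$$
For each $n$-element set $V\subset[N]$, choose a unit vector $\pi_V\in\mathbb R^{d_0}$ so that $|\langle\pi_V,\pi_{V'}\rangle|\le c_*\theta/\varepsilon$ whenever $V\ne V'$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d_0=O(n\log n)$.

The variable is $x=(c,\omega,r,w,q)$, where $c=(c_1,\dots,c_J)\in(\mathbb R^N)^J$, $\omega\in\mathbb R^N$, $r,q\in\mathbb R^{d_0}$ and $w\in\mathbb R^{d_0\times N}$. Write $u(c)=\sum_j\gamma_jc_j$. Let $Y_k$ be $\delta m$ times the sum of the first $k$ coefficients of $1/p$. Define
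$$\begin{aligned}
A(c,r,w)&=\sum_j\frac{h_j}2\|c_j\|^2+\frac{\rho\varepsilon^2}8\|r\|^2+25\varepsilon\,\|w-\varepsilon r\,u(c)^{\mathsf T}\|_F,\\
T(\omega,r)&=\lambda\Big(\max_V\Big\{\sum_{i\in V}\omega_i-\frac\delta{16}\langle\pi_V,r\rangle\Big\}-Y_{k_0}+\frac\delta2\Big)_+,\\
\varphi(x)&=A(c,r,w)+T(\omega,r)+(\|r-\mu q\|-1)_+,\\
F(x,\xi)&=\varphi(x)-\sqrt m\sum_j\langle\mathbf e_\xi,c_j\rangle-\delta m\,\omega_\xi.
\end{aligned}$$
Here $A$ is the amplifier, $T$ supplies its initial signal, and the last term of $\varphi$ transfers the amplified force from $r$ to $q$.

The function $A$ is a maximum, over $\|Z\|_F\le1$, of quadratics with second-order part
$$\sum_j\frac{h_j}2\|c_j\|^2+\frac{\rho\varepsilon^2}8\|r\|^2-25\varepsilon^2r^{\mathsf T}Zu(c).$$
This form is nonnegative for small $\varepsilon$. Hence $F(\cdot,\xi)$ is convex.

**Step 4: a reduced trajectory.** In this step $r$ and $q$ are scalars, and $w\in\mathbb R^N$. Let $\varsigma_k=\frac{\lambda\delta}{16}\mathbf 1_{k\ge k_0}$. Run SEPP from zero with unit stepsize on the convex losses
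$$A(c,r,w)-\sum_j\langle b^k,c_j\rangle-\varsigma_kr,\qquad\text{subject to }\ r-\mu q\le1,\quad|r|\le3.$$
Let $\nu_k\ge0$ and $\nu_k'$ be the multipliers of the two constraints. Write $u^k=u(c^k)$. For some subgradient $\zeta^k$ of the norm at $w^k-\varepsilon r_ku^k$, the optimality conditions are
$$\begin{aligned}
(Pc_j)^k+h_jc_j^k&=b^k+25\varepsilon^2\gamma_jr_k\zeta^k,\\
(Pw)^k&=-25\varepsilon\zeta^k,\\
(Pr)_k&=25\varepsilon^2\langle\zeta^k,u^k\rangle-\tfrac{\rho\varepsilon^2}4r_k+\varsigma_k-\nu_k-\nu_k',\\
(Pq)_k&=\mu\nu_k.
\end{aligned}\tag{15}$$
Since $|r_k|\le3$, the first equation gives $\|u^k-\bar u^k\|\le13/W+O(\varepsilon^2)$. So (14) holds for small $\varepsilon$.

Next, $w^k=\varepsilon r_ku^k$ for all $k$. Otherwise, let $e$ be the first nonzero difference. The second equation gives $e+25\varepsilon e/\|e\|=-\varepsilon(P(ru))^k$. The right side has norm at most $24\varepsilon$, a contradiction.

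Let $\Delta_k=r_k-r_{k-1}$. Eliminating $\zeta^k$ from the third equation yields
$$\begin{aligned}
&\big(1+\varepsilon^2\|u^k\|^2+\tfrac{\rho\varepsilon^2}4\big)\Delta_k+\nu_k+\nu_k'=H_k,\\
&H_k:=\beta\big(1+\varepsilon^2\langle u^k,u^{k-2}\rangle\big)\Delta_{k-1}+\varepsilon^2\big(-\langle u^k,(Pu)^k\rangle-\tfrac\rho4\big)r_{k-1}+\varsigma_k.
\end{aligned}\tag{16}$$
The coefficient of $\Delta_k$ lies in $[1,2]$, and that of $\Delta_{k-1}$ lies in $[0,\beta+4\varepsilon^2]$. For large $n$ we have $k_0\ge W+2$. By (14), the coefficient of $r_{k-1}$ then lies in $[\rho\varepsilon^2/4,16\varepsilon^2]$ for $k\ge k_0$. By (15), $q_k$ is nondecreasing.

We claim that $r_k=0$ for $k<k_0$, and that for all $k\le K$,
$$0\le\Delta_k\le\varepsilon,\quad\nu_k\le\varepsilon,\quad0\le q_k\le\varepsilon\sqrt K/\theta,\quad0\le r_k\le2,\quad\nu_k'=0.\tag{17}$$
Assume this up to time $k-1$. Then $H_k=0$ if $k<k_0$. In all cases,
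$$0\le H_k\le(\beta+4\varepsilon^2)\varepsilon+32\varepsilon^2+\varsigma_k\le\varepsilon.$$
If $\Delta_k<0$, then $r_k<\min\{2,1+\mu q_k\}$. This gives $\nu_k=0$ and $\nu_k'\le0$, contradicting (16). Hence $\Delta_k\ge0$, so $r_k\ge0$ and $\nu_k'\ge0$.

Now (16) gives $\Delta_k,\nu_k\le H_k$. It follows that $q_k\le\mu K\varepsilon/\theta$ and $r_k\le1+\varepsilon/\theta\le2$. Thus $\nu_k'=0$, which completes the induction.

While $k\ge k_0$ and $r_k<1$, we have $\nu_k=0$, and therefore
$$r_k\ge(1+\rho\varepsilon^2/8)\,r_{k-1}+\lambda\delta/32.$$
Since $\lambda\delta\ge\theta^3n^{-7}/4$ and $K\ge\sqrt n$, we get $r_k\ge1$ from some time $k_1=k_0+O(\log n)\le5K/8$ onward. Summing (16) gives $\sum_{i\le k}\nu_i\ge\frac{\rho\varepsilon^2}4(k-k_1)-4$. Consequently $q_k\ge\rho\varepsilon^2\sqrt K/40$ for $k\ge3K/4$, and
$$\bar q:=\frac1K\sum_{k=1}^Kq_k\ge2c_*\sqrt K.\tag{18}$$

**Step 5: the full trajectory.** Define $\omega^k$ by $(P\omega)^k=\delta\sqrt m\,b^k-\lambda\mathbf 1_{k\ge k_0}\mathbf 1_S$, and put
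$$X^k=\big(c^k,\ \omega^k,\ r_k\pi_S,\ \pi_S(w^k)^{\mathsf T},\ q_k\pi_S\big).$$
We verify that $X^k$ is the SEPP trajectory for $F$ with unit stepsize.

For $k<k_0$, we have $r_k=0$, and $\omega^k$ is nonnegative with total mass $Y_k\le Y_{k_0}-\delta$. So $T$ vanishes near $X^k$.

For $k\ge k_0$, the vector $\omega^k$ is supported on $S$. Its entries on $S$ are at least $\delta-\lambda K/\theta\ge3\delta/4$, and its total mass is at least $Y_{k_0}-\delta/4$. The terms involving $r$ inside $T$ are at most $\delta/8$ in absolute value. Thus $V=S$ is the unique maximizer and the positive part is active. So $\nabla T=(\lambda\mathbf 1_S,-\varsigma_k\pi_S)$.

The matrix $\pi_S(\zeta^k)^{\mathsf T}$ is a subgradient of the Frobenius norm at zero. By (17), $|r_k-\mu q_k|\le1$ and $\nu_k\le1$. Moreover, $\nu_k>0$ only if $r_k-\mu q_k=1$. Hence $\nu_k(\pi_S,-\mu\pi_S)$ is a subgradient of the last term of $\varphi$. With these choices, (15) states that $-(PX)^k\in\partial F(X^k,B_k)$.

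We have $\|\omega^k\|\le Y_K\le1$. So every block of $X^k$ other than $q$ is bounded by a constant, and $|(Pq)_k|\le1$. There is therefore a constant $C_1$ such that the subgradients of $\varphi$ just used have norm at most $C_1$.

Replace $\varphi$ by $\inf_{x'}\{\varphi(x')+C_1\|x-x'\|\}$. This function is convex and $C_1$-Lipschitz. It is still $\mu$-Lipschitz in $q$, and it retains those subgradients, so the trajectory is unchanged. For some constant $C\ge1$, the loss $F(\cdot,\xi)$ is now $C\sqrt m$-Lipschitz and $\|X^k\|\le C\sqrt K$.

**Step 6: the population risk.** Let
$$\ell=\min\Big\{\frac{\eta L}{2C\sqrt m},\frac D{C\sqrt K}\Big\},\qquad 
\mathcal Q_\xi=\big\{q:\langle\pi_V,q\rangle\le c_*\ell\sqrt K\ \text{ for all }V\not\ni\xi\big\}.$$
Take $\mathcal X$ to be the ball of radius $D$ about $x^0=0$, and define
$$f(x,\xi)=\frac{\ell^2}\eta F(x/\ell,\xi)+\frac L2\operatorname{dist}(q,\mathcal Q_\xi).$$
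This loss is convex and $L$-Lipschitz, and it does not depend on $S$.

If $\xi\in S$, every $V\not\ni\xi$ differs from $S$. By (17) and the choice of the vectors $\pi_V$, we then have $\ell q_k\pi_S\in\mathcal Q_\xi$. Also $\ell X^k\in\mathcal X$. Hence $\ell X^k$ is exactly the SEPP trajectory for $f$ with stepsize $\eta$.

A fresh sample lies outside $S$ with probability at least $9/10$. For such a sample, the constraint $V=S$ and (18) give $\operatorname{dist}(\ell\bar q\pi_S,\mathcal Q_\xi)\ge\ell\bar q/2$.

Setting the $q$-block of $\bar x$ to zero preserves feasibility and removes the distance term. It changes the rest of the loss by at most $\ell^2\mu\bar q/\eta\le L\mu\ell\bar q/2$. For large $n$, therefore,
$$f(\bar x)-\min_{\mathcal X}f\ \ge\ L\ell\bar q\Big(\frac9{40}-\frac\mu2\Big)\ \ge\ \frac{c_*}4L\ell\sqrt K.$$
This holds with probability at least $1/2$, which proves (13). The dimension is $O(d_0N)=O(n^3\log n)$. ∎
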